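# Additive Pareto Sets of Deterministic Stationary Policies with Any Number of Objectives: Gap-ETH-Tight Bounds at Fixed Discount and Action Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite discounted multiobjective Markov decision processes (MOMDPs) with stochastic transitions and $k$ objectives with rewards in $[0,1]$. We ask how long it takes to approximate the non-convex Pareto set of deterministic stationary policies, with additive error $\epsilon$ in the normalized returns. For every fixed discount factor and number of actions, the answer is a polynomial in the input size times $2^{\Theta(\Psi)}$, where

$$\Psi(k,\epsilon)=\begin{cases}\sqrt k/\epsilon & \text{if } k\le \epsilon^{-2},\\ \epsilon^{-2}\ln(e\epsilon^2k)&\text{if } k>\epsilon^{-2}.\end{cases}$$

The upper bound is an unconditional randomized algorithm. The lower bound assumes Gap-ETH and holds for $k\ge2$ as $\epsilon\to0$. In particular, when $\epsilon$ is also fixed, the running time is polynomial in both the number of states and the number of objectives. We first prove the lower bound. We then reduce the problem to rounding randomized policies, and solve the rounding problem by extending Spencer's discrepancy theorem to stationary policies. The constant in that theorem grows very quickly with the horizon $H=1/(1-\gamma)$. We therefore finish with a second rounding method, which replaces the factor $2^{O(\Psi)}$ by $(2k)^{O(H^5\log|A|/\epsilon^2)}$ for every discount factor $\gamma$ and action set $A$.

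## 1 Introduction

A planner who does not know its user's utility function can still prepare a menu of policies and let the user choose. Multiobjective optimization asks for a menu that contains a nearly best option for every user. This is most useful when there are many objectives, since that is when a utility function is hardest to write down.

Foote and Chu [n.d.] posed this problem for deterministic stationary policies in discounted MOMDPs. After showing that attaining an exact return is NP-hard, they turned to lotteries and linear utilities, and gave an algorithm for deterministic transitions whose running time is exponential in $k$. This leaves two obstacles: the Pareto set they wanted is not convex, and the number of objectives must be small.

The published methods we know of meet the same obstacles. For randomized policies there is an approximation scheme when $k$ is fixed [Chatterjee et al., 2006]. For deterministic policies that may depend on the history, there are schemes for a constant number of constraints [McMahan, 2024, 2025]. The portfolios of Kim et al. [2026] serve linear utilities, and their size bound is exponential in $k$ unless preferences are sparse. For deterministic stationary policies, exact optimization is NP-hard [Feinberg, 2000], and the general algorithms solve mixed-integer programs [Dolgov and Durfee, 2005, Delgrange et al., 2020].

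We overcome both obstacles for additive error, at any fixed discount factor and number of actions. Under Gap-ETH we also determine the cost: $2^{\Theta(1/\epsilon)}$ for two objectives, $2^{\Theta(\sqrt k/\epsilon)}$ up to $k=\epsilon^{-2}$, and $k^{\Theta(1/\epsilon^2)}$ once $k\ge\epsilon^{-3}$. Discrepancy theory accounts for both the upper and the lower bounds.

## 2 Preliminaries

### 2.1 Multiobjective Markov Decision Processes

A MOMDP $M$ has finite state and action sets $S$ and $A$ with $|A|\ge2$, transition probabilities $P(s'\mid s,a)$, rewards $R:S\times A\to[0,1]^k$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\alpha$. All data are rational, and $|M|$ is their encoding length. Put $H=1/(1-\gamma)$. All policies are stationary. We write $\pi$ for deterministic policies and $\sigma,\tau$ for possibly randomized ones.

We view discounting as stopping the process with probability $1-\gamma$ after each action. The *occupancy* $x_\sigma(s,a)$ is the expected number of times $a$ is played at $s$. Write $x_\sigma(s)=\sum_a x_\sigma(s,a)$, and let $G_\sigma(s,w)$ be the expected number of visits to $w$ starting from $s$. Occupancies have total mass $H$ and satisfy

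$$x(s)=\alpha(s)+\gamma\sum_{s',a}x(s',a)P(s\mid s',a).\tag{1}$$

Conversely, a nonnegative solution of (1) is the occupancy of any policy with $\sigma(a\mid s)=x(s,a)/x(s)$ wherever $x(s)>0$ [Puterman, 1994].

The normalized return is $v(\sigma)=H^{-1}\sum_{s,a}x_\sigma(s,a)R(s,a)\in[0,1]^k$. The performance difference identity [Kakade and Langford, 2002] states that

$$v(\tau')-v(\tau)=\sum_{s,a}x_{\tau'}(s,a)\,\mathrm{Adv}_\tau(s,a),\tag{2}$$

where the normalized advantages satisfy $\mathrm{Adv}_\tau(s,a)\in[-1,1]^k$ and $\sum_a\tau(a\mid s)\mathrm{Adv}_\tau(s,a)=0$.

### 2.2 Approximate Pareto Sets

We take $1/\epsilon$ to be a positive integer. A set $\Pi$ of deterministic policies is an *$\epsilon$-Pareto set* if, for every deterministic $\pi^*$, some $\pi\in\Pi$ has $v_i(\pi)\ge v_i(\pi^*)-\epsilon$ for all $i$.

Our algorithms achieve the stronger guarantee $\|v(\pi)-v(\pi^*)\|_\infty\le\epsilon$, in which case we call $\Pi$ an *$\epsilon$-net*. An $\epsilon$-net contains an $\epsilon$-optimal deterministic policy for every utility that is 1-Lipschitz in the maximum norm, concave or not.

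If all rewards are at least $r_0>0$, additive error $\epsilon$ gives a multiplicative factor $1+\epsilon/r_0$. Without such a condition, any multiplicative guarantee is NP-hard to achieve. To see this, draw a random variable of a CNF formula, let the policy set it, and pay 1 in the objective of each clause so satisfied. All returns are positive exactly when the policy satisfies the formula.

### 2.3 Partial Colorings

We use the following theorem of Reis and Rothvoss [2023]. For all $a,b,c>0$ there are a constant $C$ and a randomized polynomial-time algorithm with this property. Given a symmetric convex set $K\subseteq\mathbb R^m$ of Gaussian measure at least $e^{-am}$ and a subspace $W$ of dimension at least $bm$, the algorithm finds $y\in CK\cap W\cap[-1,1]^m$ with at least $(b-c)m$ coordinates equal to $\pm1$.

**Lemma 1.** *Given $a_1,\dots,a_k\in\mathbb R^m$ and a subspace $W$ of dimension at least $m/4$, one can find in randomized polynomial time $y\in W\cap[-1,1]^m$ with at least $m/16$ coordinates equal to $-1$ and*

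$$|\langle a_i,y\rangle|=O\Big(\|a_i\|_2\sqrt{\ln(2+k/m)}\Big)\quad\text{for all }i.$$

*Proof.* Let $K$ be the intersection of the slabs $|\langle a_i,y\rangle|\le\|a_i\|_2\sqrt{2\ln(2+k/m)}$. By Šidák's inequality, its Gaussian measure is at least $(1-1/(2+k/m))^k\ge e^{-2m}$. Apply the theorem with $b=1/4$ and $c=1/8$, and negate $y$ if necessary. □

## 3 Limits on Approximating MOMDPs

The reduction of Foote and Chu separates returns by exponentially small amounts, so it says little about moderate $\epsilon$. We instead hide the number of violated clauses of a formula in the fractional part of a return. We then amplify the gap across objectives, borrowing the use of Hadamard matrices from Charikar et al. [2011].

We use randomized Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017] in its standard bounded-occurrence form. It asserts that there are constants $\delta>0$ and $d$ for which no randomized $2^{o(m)}$-time algorithm solves the following problem. Given a 3-CNF formula with $m$ clauses and at most $d$ occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses.

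**Theorem 1.** *Assume Gap-ETH. Fix a rational $\gamma\in(0,1)$ and $|A|=2$. Let $(k_n,\epsilon_n)$ be any sequence, computable in time $\mathrm{poly}(n)$, with $k_n\ge2$, $\epsilon_n\to0$ and $\Psi(k_n,\epsilon_n)=\Theta(n)$. Then no randomized algorithm computes $\epsilon_n$-Pareto sets for $k_n$ objectives in time $2^{o(\Psi)}\mathrm{poly}(|M|)$.*

*The same holds for deciding whether one given vector is attained exactly, or every deterministic policy falls more than $\epsilon_n$ below it in some objective.*

*Proof.* Constants may depend on $\gamma,\delta,d$. Given a formula with $m$ clauses, choose $n=\Theta(m)$ so that $m\le c_0\Psi(k,\epsilon)$, where $(k,\epsilon)=(k_n,\epsilon_n)$ and $c_0$ is a small constant chosen last.

*The construction.* We will choose an integer $B\le m$ and, for each objective, a *test* $g\in\{\pm1\}^B$. Split the variables into $B$ blocks of at most $\lceil3m/B\rceil$ variables. Each block has at most $b=d\lceil3m/B\rceil$ literal occurrences, and $bB\le4dm$. Put $\eta=1/(2b)$.

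*Paying $z$ to block $\beta$* means giving reward $zg_\beta$ in the objective with test $g$. Unspecified rewards are zero, and there is an absorbing sink.

- The initial state is uniform over $m$ clause states and $3m$ slack states, with one slack state for each literal occurrence.
- A slack state chooses $y\in\{\pm1\}$, pays $\gamma^3y/4$ to the block of its occurrence, and moves to the sink.
- From a clause state, two binary decisions select one of the clause's three literals. The state reached at time 2 pays $-\gamma\eta/4$ to that literal's block.
- From that state, the process moves to the selected literal's variable with probability $(1+\eta)/4$ if the literal is positive, and $(1-\eta)/4$ if it is negated. It moves to the variable of each other literal with probability $1/4$, and otherwise to the sink.
- A variable state chooses a truth value $y\in\{\pm1\}$, pays $y$ to its block, and moves to the sink.

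Finally, map every reward $r$ to $(1+r)/2$.

Fix a deterministic policy. Let $f_\beta\le b$ count the clauses that select a false literal in block $\beta$. Let $E_\beta$ be the sum, over the occurrences in that block, of the variable's sign plus the slack state's sign. It is an even integer. For each clause, the terms involving $\eta$ cancel if the selected literal is true, and add if it is false. The return in objective $g$ is therefore

$$\frac12+\frac{(1-\gamma)\gamma^3}{32m}\langle g,\rho\rangle,\qquad\text{where }\rho_\beta=E_\beta-f_\beta/b.\tag{3}$$

If the formula is satisfiable, select true literals and give each slack state the sign opposite to its variable. Then $\rho=0$ and every return is $1/2$.

Suppose instead that every assignment violates at least $\delta m$ clauses. The numbers $f_\beta/b\in[0,1]$ then have average at least $2\delta'$, where $\delta'=\delta/(8d)$. Since $E_\beta$ is even, $|\rho_\beta|\ge f_\beta/b$. So every policy has at least $\delta'B$ *large* coordinates, meaning $|\rho_\beta|\ge\delta'$. We choose the tests so that some return is below $1/2-\epsilon$. Let $c_1<1$ be a small constant, and take $c_0\le c_1$.

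*Case 1: $\epsilon^2m\le c_1$.* Let $B$ be the largest power of two not exceeding $\min(k/2,m)$. The tests are the rows of a Hadamard matrix and their negatives, repeated as needed. By orthogonality, some test has $\langle g,\rho\rangle\le-\|\rho\|_2\le-\delta'^{3/2}\sqrt B$. The shortfall in (3) is then

$$\Omega\big(\min\{\sqrt k/m,\ 1/\sqrt m\}\big).$$

We have $1/\sqrt m\ge\epsilon/\sqrt{c_1}$. If $k\le\epsilon^{-2}$, then $\sqrt k/m\ge\epsilon/c_0$, and otherwise $k>m$. So the shortfall exceeds $\epsilon$ when $c_1$ is small.

*Case 2: $\epsilon^2m>c_1$.* Here $m\le c_0\Psi$ forces $k>\epsilon^{-2}$ and

$$\epsilon^2k\ge\exp(\epsilon^2m/c_0-1).\tag{4}$$

Take $B=m$ and independent uniformly random tests. Let $\ell=\lceil C_1\epsilon^2m\rceil$ for a large constant $C_1$. Since $\epsilon\to0$, we may assume $\ell\le\delta'm$.

For a fixed policy, partition the coordinates into $\ell$ groups, each with at least $\delta'm/(2\ell)$ large coordinates. A Rademacher sum with variance $s^2$ has fourth moment at most $3s^4$. By Paley–Zygmund and symmetry, it is at most $-s/2$ with probability at least $3/32>1/16$. Applying this in every group shows that one test has $\langle g,\rho\rangle\le-\Omega(\sqrt{\ell m})$ with probability at least $16^{-\ell}$. For large $C_1$, such a test gives a shortfall greater than $\epsilon$.

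There are $2^{O(m)}$ policies, so some policy escapes all tests with probability at most $2^{O(m)}\exp(-k16^{-\ell})$. Because $\ell=O(\epsilon^2m)$ and $\epsilon^2m>c_1$, inequality (4) makes $k16^{-\ell}/m$ exceed any desired constant when $c_0$ is small. The probability is then below $1/100$.

An $\epsilon$-Pareto set thus distinguishes the two kinds of formula. Finally, $\ln k\le3\epsilon\Psi=o(m)$, so $M$ has size $2^{o(m)}$ and is built in that time. □

## 4 From Pareto Sets to Rounding

Call a policy *$\theta$-light* if $x_\sigma(s)\le\theta$ at every state where it randomizes. We follow the plan used for multidimensional knapsack [Frieze and Clarke, 1984]: guess the important decisions, solve a linear program for the others, and round.

Two lists make the guessing affordable. Put $\Lambda=\lceil H\rceil\lceil\log_2|A|\rceil$ and $t=64\Lambda/\epsilon^2$. The first list comes from a known multiplicative-weights covering argument [Zhang, 2002, Hardt and Rothblum, 2010]. The second avoids paying a factor of $|S|$ for each guessed decision. Both are constructed in Section 7.

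**Lemma 2.** *There is a list $Z$ of at most $\binom{2k+t}{t}$ vectors such that every $v(\pi)$ is within $\epsilon/4$ of one of them in the maximum norm. It can be generated in time $\mathrm{poly}(|M|,t)$ per entry.*

**Lemma 3.** *For every integer $n\ge1$ there is a list $\mathcal T$ of at most $e^{7\Lambda n}$ sets that contains $\{(s,a):x_\pi(s,a)>H/n\}$ for every $\pi$. It can be generated in time $\mathrm{poly}(|M|,\Lambda,n)$ per entry.*

---

**Algorithm 1** Pareto Set by Rounding

**Input:** A MOMDP $M$, an accuracy $\epsilon$, and an integer $n$.
**Output:** A set of deterministic policies.

For each $z\in Z$ and each $T\in\mathcal T$ with at most one pair per state:

1. By linear programming, seek $x\ge0$ satisfying (1) such that:
   - $x(s,a')=0$ whenever $(s,a)\in T$ and $a'\ne a$;
   - $x(s)\le H/n$ for every state not appearing in $T$;
   - $\|H^{-1}\sum_{s,a}x(s,a)R(s,a)-z\|_\infty\le\epsilon/4$.
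2. If $x$ exists, let $\sigma$ be its policy, taken deterministic wherever $x(s)=0$.
3. Round $\sigma$ to a deterministic $\pi$ with $\|v(\pi)-v(\sigma)\|_\infty\le\epsilon/2$, and output $\pi$.

---

**Lemma 4.** *Suppose every $(H/n)$-light policy can be rounded with error at most $\epsilon/2$ in randomized polynomial time. Then Algorithm 1 outputs an $\epsilon$-net in expected time $\binom{2k+t}{t}e^{7\Lambda n}\mathrm{poly}(|M|,t,n)$.*

*Proof.* Each $\sigma$ in step 2 is $(H/n)$-light. The error in step 3 can be checked exactly, so we repeat that step until it succeeds. Given $\pi^*$, take $z$ and $T$ from Lemmas 2 and 3. The program for this pair is feasible, since $x_{\pi^*}$ solves it. The resulting policy is within $\epsilon/2+\epsilon/4+\epsilon/4$ of $\pi^*$ in every objective. □

## 5 Guarded Rounding

Feinberg and Piunovskiy [2019] showed that randomization can be removed without loss in atomless MDPs. We need a quantitative version for finite MDPs. Define

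$$\Delta(\theta,k)=\begin{cases}\theta\sqrt k&\text{if }\theta k\le1,\\ \sqrt{\theta\ln(e\theta k)}&\text{if }\theta k>1.\end{cases}$$

As functions of $\theta$, the ratio $\Delta/\theta$ is nonincreasing and $\Delta/\sqrt\theta$ is nondecreasing.

**Theorem 2.** *For fixed $\gamma$ and $|A|$ there is a constant $C\ge1$ such that every $\theta$-light policy $\sigma$ can be rounded, in randomized polynomial time, to a deterministic stationary policy $\pi$ with*

$$\|v(\pi)-v(\sigma)\|_\infty\le C\,\Delta(\theta,k).$$

For a process that makes one decision at one of $1/\theta$ equally likely states, this is the bound of Spencer [1985]. The difficulty in general is that fixing one action changes the occupancies of other states, possibly around cycles. A state that starts light may be heavy by the time we round it.

### 5.1 The Algorithm

We split the states into constantly many classes, within which states have little influence on each other whatever actions are chosen. The next lemma is proved in Section 7.

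**Lemma 5.** *For fixed $\gamma$ and $|A|$, one can partition $S$ in polynomial time into at most $L(\gamma,|A|)$ classes with the following property. For each class $U$ and policy $\sigma$, one can compute in polynomial time a nonnegative $U\times S$ matrix $N$ such that, for all $s\in U$,*

$$\sum_{w\in U}N(s,w)\le\frac1{32},\qquad\sum_{w\in S}N(s,w)\le2H^3|A|,$$

*and every policy $\tau$ agreeing with $\sigma$ outside $U$ satisfies*

$$G_\tau(s,w)\le H\cdot\mathbf 1[w=s]+N(s,w)\quad\text{for all }w\in S.\tag{5}$$

We round the classes one at a time. While rounding $U$, let $\tau$ be the current policy and $F\subseteq U$ the set of states in $U$ where it still randomizes. The *load* of a state $w$ is $\sum_{s\in F}N(s,w)$.

A state is *guarded* if it lies in $U$ and has load above $1/2$, or lies outside $U$ and has load above $K=32H^3|A|$. By Lemma 5, at most $|F|/16+|F|/16=|F|/8$ states are guarded. We preserve their occupancies exactly. This rule for releasing constraints is modeled on Beck and Fiala [1981].

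Let $F'$ consist of the $\lceil|F|/2\rceil$ states of $F$ with smallest occupancy. Let $J$ be the set of pairs $(s,a)$ with $s\in F'$ and $\tau(a\mid s)>0$, and put $m=|J|$. Then $m\ge2|F'|\ge|F|$.

As in the sparsification method of Reis and Rothvoss [2020], we make multiplicative changes. For $y\in\mathbb R^J$, set

$$x^y(s,a)=(1+y_{s,a})\,x_\tau(s,a)\quad\text{for }(s,a)\in J,$$

and give the other pairs at $F'$ zero flow. Outside $F'$, keep the action proportions of $\tau$ and solve the equations (1) for those states. The solution is unique and affine in $y$. It is nonnegative when $y\ge-1$, and $x^0=x_\tau$.

Let $W$ be the subspace of those $y$ for which:

- equation (1) also holds at every state of $F'$;
- $x^y(w)=x_\tau(w)$ for every guarded $w$;
- if $m\ge8k$, all $k$ returns are unchanged.

These are at most $m/2+m/8+m/8$ homogeneous linear equations, so $\dim W\ge m/4$.

---

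**Algorithm 2** Guarded Rounding

**Input:** A $\theta$-light policy $\tau$.
**Output:** A deterministic policy.

For each class $U$ of Lemma 5, compute $N$ for the current policy. Then, while $F\ne\emptyset$:

1. Form $F'$, $J$ and $W$ as above.
2. Apply Lemma 1 to $W$ and the vectors $a_i=\big(x_\tau(s,a)\,\mathrm{Adv}_{\tau,i}(s,a)\big)_{(s,a)\in J}$, obtaining $y$.
3. At each $s\in F'$, set $\tau(a\mid s)=x^y(s,a)/x^y(s)$. If $x^y(s)=0$, choose any single action.

---

Since $x^y$ is a nonnegative solution of (1), it is the occupancy of the updated policy.

### 5.2 Complexity

Let $\Phi$ count the pairs $(s,a)$ with $s\in F$ and $\tau(a\mid s)>0$. Then

$$|F|\le m\le\Phi\le|A|\,|F|.$$

A pass through the loop adds no pair to this count, and removes every pair with $y_{s,a}=-1$. It therefore lowers $\Phi$ by at least $m/16\ge\Phi/(16|A|)$. Within a class, at most $16|A|$ passes begin with $\Phi$ in any one range $[2^j,2^{j+1})$. For fixed $\gamma$ and $|A|$ there are $O(1+\log|S|)$ passes in total, each taking randomized polynomial time.

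To control bit lengths, we round the updated probabilities to polynomially many bits after each pass, keeping zeros at zero. Moving each $\tau(\cdot\mid s)$ by $\xi$ in $\ell_1$ moves $x_\tau$ by at most $H^2\xi$ in $\ell_1$. The total drift can thus be kept below $\min(\theta,1)\le\Delta(\theta,k)$. This affects only constants, and we ignore it below.

### 5.3 Error Bounds

Consider one class $U$. Suppose the policy $\sigma$ at the start of that class is $\theta$-light, and put $\theta_1=2(H+1)\theta$.

**Lemma 6.** *Let $w$ be a state where $\sigma$ randomizes. Throughout the rounding of $U$, we have $x_\tau(w)\le\theta_1$ if $w\in U$, and $x_\tau(w)\le(K+1)\theta_1$ otherwise.*

*Proof.* We use induction on the number of passes. If $w$ was guarded in every pass so far, its occupancy is unchanged and is at most $\theta$.

Otherwise, let $\tau_0$ and $F_0$ be the policy and the set $F$ at the start of the first pass in which $w$ was unguarded. Then $x_{\tau_0}(w)\le\theta$. By induction, $x_{\tau_0}(s)\le\theta_1$ for every $s\in F_0$.

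Since $F$ only shrinks, $\tau$ and $\tau_0$ behave identically until the process first reaches $F_0$. It first does so at $s$ with probability at most $x_{\tau_0}(s)$. By (5),

$$x_\tau(w)\le x_{\tau_0}(w)+\sum_{s\in F_0}x_{\tau_0}(s)G_\tau(s,w)\le(H+1)\theta+\theta_1\sum_{s\in F_0}N(s,w).$$

The last sum is at most $1/2$ if $w\in U$, and at most $K$ otherwise. Both bounds follow. □

*Proof of Theorem 2.* Constants may depend on $\gamma$ and $|A|$. In (2), states outside $F'$ contribute nothing, because their action proportions are unchanged. At $s\in F'$ we have $\sum_a x_\tau(s,a)\mathrm{Adv}_\tau(s,a)=0$. Hence one pass changes objective $i$ by exactly $\langle a_i,y\rangle$.

Each state of $F'$ has occupancy at most $\theta_1$ by Lemma 6. It also has occupancy at most $2H/|F|$, because $F'$ is the lighter half of $F$. If $\Phi\in[2^j,2^{j+1})$, then $m$ and $|F|$ are both $\Theta(2^j)$, and so

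$$\|a_i\|_2=O\big(\min\{\theta2^{j/2},\,2^{-j/2}\}\big).$$

A pass causes no error if $m\ge8k$. By Lemma 1 and Section 5.2, the total error for this class is at most a constant times

$$\sum_{j\ge0:\ 2^j\le8|A|k}\min\{\theta2^{j/2},\,2^{-j/2}\}\sqrt{\ln(2+k2^{-j})}.$$

If $\theta k\le1$, use the first entry of the minimum. The terms decay geometrically from the top of the range, and the sum is $O(\theta\sqrt k)$. If $\theta k>1$, the terms decay geometrically on both sides of $2^j=1/\theta$, and the sum is $O(\sqrt{\theta\ln(e\theta k)})$. In both cases the error is $O(\Delta(\theta,k))$.

By Lemma 6, each class multiplies the lightness parameter by at most $2(H+1)(K+1)$. There are constantly many classes, and $\Delta(c\theta,k)\le c\Delta(\theta,k)$ for $c\ge1$. Summing the errors over the classes proves the theorem. □

We can now match Theorem 1.

**Theorem 3.** *For fixed $\gamma$ and $|A|$, and for all $k$ and $\epsilon$, a randomized algorithm computes an $\epsilon$-net of the deterministic stationary policies in expected time*

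$$2^{O(\Psi(k,\epsilon))}\,\mathrm{poly}(|M|).$$

*Its output is always correct, and is in particular an $\epsilon$-Pareto set.*

*Proof.* First, $\Delta(1/\Psi,k)\le\epsilon$. For $k\le\epsilon^{-2}$ this is an equality. For larger $k$ it follows from $1\le k/\Psi\le\epsilon^2k$.

Take $n=\lceil4C^2H\Psi\rceil$. Since $\Delta/\sqrt\theta$ is nondecreasing, $C\Delta(H/n,k)\le\epsilon/2$. Thus Lemma 4 applies, and $e^{7\Lambda n}=2^{O(\Psi)}$.

It remains to bound $|Z|$, where $t=\Theta(\epsilon^{-2})$. If $k>\epsilon^{-2}$, then

$$\ln\tbinom{2k+t}{t}\le t\ln\big(e(1+2k/t)\big)=O(\Psi).$$

If $k\le\epsilon^{-2}$, the inequality $\ln(1+u)\le\sqrt u$ gives

$$\ln\tbinom{2k+t}{2k}\le2k\ln\big(e(1+t/(2k))\big)\le2k+\sqrt{2kt}=O(\Psi).\qquad\square$$

## 6 Explicit Dependence on the Discount and the Actions

Our constant in Theorem 2 is enormous: the proof bounds its logarithm only by $|A|^{O(H\log(H|A|))}$. A different rounding method has polynomial dependence on $H$, and retains the optimal dependence on $k$ and $\epsilon$ when $k\ge\epsilon^{-3}$. It uses the link between determinants and loop-erased walks that underlies the algorithm of Wilson [1996].

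**Theorem 4.** *For every $\gamma$ and $|A|\ge2$, an $\epsilon$-net of the deterministic stationary policies can be computed in expected time $(2k)^{O(H^5\log|A|/\epsilon^2)}\mathrm{poly}(|M|)$, with absolute implied constants.*

*Proof.* We show that any $\theta$-light $\sigma$ can be rounded in polynomial time with error at most $\sqrt{8H^3\theta\ln(8k)}$, with probability at least $1/2$. Lemma 4 with $n=\lceil32H^4\ln(8k)/\epsilon^2\rceil$ then gives the theorem.

*The rounding.* Let $U$ be the set where $\sigma$ randomizes, and consider policies $\tau$ that agree with $\sigma$ outside $U$. Observed only on $U$, the stopped process is a Markov chain. Its initial subprobability vector $\alpha'$ does not depend on $\tau$. Its transition matrix $Q_\tau$ has row sums at most $\gamma$, and row $u$ is an affine function of $\tau(\cdot\mid u)$ alone.

Call a function of $\tau$ *multiaffine* if it is affine in each $\tau(\cdot\mid u)$ separately. The determinant $D(\tau)=\det(I-Q_\tau)$ is positive and multiaffine. Starting from $\tau=\sigma$, process the states $u\in U$ in a fixed order, and fix action $a$ at $u$ with probability

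$$\tau(a\mid u)\,D(\tau[u\to a])/D(\tau).$$

These probabilities sum to one. Whenever $Df$ is multiaffine, $f(\tau)$ is a martingale under this process.

By Cramer's rule, $D(\tau)x_\tau(u)$ is multiaffine and does not depend on $\tau(\cdot\mid u)$. Hence each $x_\tau(u,a)$ with $u\in U$ is a martingale. So is $v(\tau)$, which is a fixed affine function of these occupancies. Let $\pi$ be the final policy.

*A collision martingale.* Let $X$ and $Y$ be independent runs of the chain on $U$. Let $c(\tau)$ be the probability that $Y$ visits the chronological loop erasure of $X$.

The loop-erasure formula [Lawler and Limic, 2010, Chapter 9] says that this erasure equals a given self-avoiding path $p=(u_0,\dots,u_l)$ with probability

$$\alpha'(u_0)\prod_{j<l}Q_\tau(u_j,u_{j+1})\cdot\kappa_\tau(u_l)\cdot\frac{D_p(\tau)}{D(\tau)}.$$

Here $\kappa_\tau(u)\ge1/H$ is one minus the sum of row $u$, and $D_p$ is the principal minor of $I-Q_\tau$ with the states of $p$ deleted.

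The factors before the fraction are multiaffine and involve only the rows in $p$. By Cramer's rule for the hitting probabilities, $D_p(\tau)\Pr[Y\text{ visits }p]$ is multiaffine and involves only the rows outside $p$. Summing over $p$ shows that $Dc$ is multiaffine. Therefore

$$\mathbb E\,c(\pi)=c(\sigma)\le\sum_{u\in U}x_\sigma(u)^2\le H\theta.$$

Under $\pi$, a run ends at $u$ with probability at least $x_\pi(u)/H$. If $X$ and $Y$ end at the same state, then $Y$ visits the loop erasure of $X$. Consequently

$$\mathbb E\sum_{u\in U}x_\pi(u)^2\le H^2\,\mathbb E\,c(\pi)\le H^3\theta.$$

*Concentration.* Let $\xi_u$ be the value of $x_\tau(u)$ just before $u$ is processed. Jensen's inequality gives $\mathbb E\xi_u^2\le\mathbb E x_\pi(u)^2$. So $\sum_u\xi_u^2\le V:=4H^3\theta$ with probability at least $3/4$.

Processing $u$ changes each $v_i$ by at most the probability of reaching $u$, which is at most $\xi_u$. Azuma's inequality with these predictable bounds gives

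$$\Pr\Big[|v_i(\pi)-v_i(\sigma)|>z\ \text{ and }\ \textstyle\sum_u\xi_u^2\le V\Big]\le2e^{-z^2/(2V)}.$$

Take $z^2=2V\ln(8k)$ and sum over the $k$ objectives. The total failure probability is at most $1/2$. □

## 7 Appendix: Proofs of Lemmas 2, 3 and 5

Let $d_\pi=x_\pi/H$, which is the distribution of the last state-action pair of the stopped process. Let $q$ be the same distribution for the policy that picks actions uniformly. A trajectory with $j$ actions is at most $|A|^j$ times as likely under $\pi$ as under the uniform policy, and the expected number of actions is $H$. By data processing,

$$\mathrm{KL}(d_\pi\|q)\le H\ln|A|\le\Lambda.\tag{6}$$

*Proof of Lemma 2.* Put $\eta=\epsilon/8$. For each multiset of at most $t$ functions $g$ drawn from $\pm R_1,\dots,\pm R_k$, form the distribution $p\propto q\prod_g(1+\eta g)$ and list the vector $\mathbb E_pR$. There are $\binom{2k+t}{t}$ such multisets.

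Fix $\pi$ and start with $p=q$. If $\mathbb E_pR$ is farther than $\epsilon/4$ from $v(\pi)$, some $g=\pm R_i$ has $\mathbb E_{d_\pi}g-\mathbb E_pg>\epsilon/4$. Adding $g$ to the multiset lowers $\mathrm{KL}(d_\pi\|p)$ by

$$\mathbb E_{d_\pi}\ln(1+\eta g)-\ln(1+\eta\,\mathbb E_pg)\ge\eta(\mathbb E_{d_\pi}g-\mathbb E_pg)-\eta^2>\epsilon^2/64.$$

By (6), this happens at most $t$ times. □

*Proof of Lemma 3.* Rank the state-action pairs by decreasing $q$. Give a pair $e$ the *level* $\lambda(e)$, the least integer $\lambda\ge1$ for which its rank is at most $2^\lambda n$. At most $2^\lambda n$ pairs have level $\lambda$. A pair of level $\lambda\ge2$ has $q(e)<2^{1-\lambda}/n$.

Let $\mathcal T$ consist of all sets of total level at most $4\Lambda n$. This family is closed under taking subsets, so depth-first search lists it with polynomial delay. Its size is at most

$$4^{4\Lambda n}\prod_e\big(1+4^{-\lambda(e)}\big)\le4^{4\Lambda n}\exp(n)\le\exp(7\Lambda n).$$

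Now let $T=\{e:d_\pi(e)>1/n\}$, so that $|T|<n$. The negative terms of $\mathrm{KL}(d_\pi\|q)$ sum to at least $-1$, so by (6) its positive terms sum to at most $2\Lambda$. A member of $T$ with level $\lambda\ge2$ contributes at least $(\lambda-1)(\ln2)/n$ to them. The total level of $T$ is therefore at most $n+2\Lambda n/\ln2\le4\Lambda n$. □

*Proof of Lemma 5.* Put $\zeta=1/(64H^2|A|)$, and let $h$ be the least integer with $\gamma^h\le\zeta/2$. Let $P_a$ be the transition matrix of action $a$, and set

$$B=\sum_{j=1}^h\Big(\sum_aP_a\Big)^j.$$

Its row sums are at most $2|A|^h$.

We use the two-pass coloring of Kreutzer et al. [2017], with $L_1=\lceil4|A|^h/\zeta\rceil$ colors per pass. Order the states arbitrarily. Going forward, give each $s$ the first color of least total weight $B(s,\cdot)$ among earlier states. Going backward, give it the second color of least total weight among later states. The classes are the $L=L_1^2$ color pairs.

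For $s$ in a class $U$, this gives $\sum_{w\in U\setminus\{s\}}B(s,w)\le2|A|^h/L_1\le\zeta/2$. The process survives beyond time $h$ with probability at most $\zeta/2$. So, however actions are chosen, the process started at $s$ reaches $U\setminus\{s\}$ with probability at most $\zeta$.

Now fix $U$ and $\sigma$. Play $a$ at $s\in U$, then follow $\sigma$. Let $e(s,a,w)$ be the expected number of visits to $w$ at positive times, up to and including the first return to $U$. Define

$$E(s,w)=H\sum_ae(s,a,w)\quad(w\ne s),\qquad E(s,s)=0.$$

The row sums of $E$ are at most $H^2|A|$. Those of its $U\times U$ block $E_U$ are at most $H|A|\zeta=1/(64H)$. Thus $(I-E_U)^{-1}$ is nonnegative with row sums at most 2, and

$$N=H(I-E_U)^{-1}E$$

has the required row sums.

To prove (5), fix $\tau$ and $w$, and put $f(s)=G_\tau(s,w)$ for $s\in U$. Split a trajectory from $s$ at its first visit to $U\setminus\{s\}$. Before that visit, it makes at most $H$ decisions at $s$ in expectation. Hence $f\le b+E_Uf$, where

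$$b(s)=\begin{cases}H\cdot\mathbf 1[s=w]&\text{if }w\in U,\\E(s,w)&\text{if }w\notin U.\end{cases}$$

It follows that $f\le(I-E_U)^{-1}b$. For $w\notin U$, this is at most $N(\cdot,w)$. For $w\in U$, the identity $(I-E_U)^{-1}=I+(I-E_U)^{-1}E_U$ gives (5). □

## References

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

K. Chatterjee, R. Majumdar, and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020. arXiv:1910.11024.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

D. Dolgov and E. Durfee. Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. In *IJCAI*, 2005.

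E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1), 2000.

E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization*, 57, 2019.

D. Foote and B. Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley, n.d.

A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

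C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood. Majority colourings of digraphs. *Electronic Journal of Combinatorics*, 24(2), 2017.

G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

J. McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

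V. Reis and T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Structures & Algorithms*, 62, 2023.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
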